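# Logarithmic convergence of unrelaxed and partially relaxed discretizations of an elliptic optimal design problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two-phase optimal design in one dimension, Casado-Díaz, Castro, Luna-Laynez and Zuazua obtained algebraic discretization rates both with and without relaxation. We ask how much mesh refinement it takes to replace relaxation in dimension $N\ge2$. Given conductivities $0<\alpha<\beta$ and a positive bound on the volume of the first phase, we construct a smooth cost $\int F(\nabla u)$, for a cube placed between two electrodes, for which the answer is sharp. The state equation is solved exactly. The relaxed discretization has no error on any mesh. The discretization by laminates of rank at most $j$, on a quasi-uniform mesh of size $r$, has an error of exact order
$$\Big(j+\frac{|\log r|}{\log|\log r|}\Big)^{-2},$$
uniformly in $j\ge0$, where $j=0$ is the unrelaxed method. Adapted meshes with the same number of convex cells cannot improve this order.

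**Key words.** Control in the coefficients, partial relaxation, laminates, error estimates, heat flow.

**AMS subject classification.** 49M25, 49J45, 49J20.

## 1 Introduction

We study the approximation of optimal mixtures of two isotropic conductors by designs which are constant on the cells of a mesh. Let $\Omega\subset\mathbb R^N$ be bounded and open, $0<\alpha<\beta$ and $\kappa>0$. The problem is to minimize
$$\mathcal J(\omega)=\int_\omega F_1(x,\nabla u)\,dx+\int_{\Omega\setminus\omega}F_2(x,\nabla u)\,dx \tag{1.1}$$
over the family $\mathcal U$ of measurable sets $\omega\subset\Omega$ with $|\omega|\le\kappa$. The state $u=u_\omega$ solves
$$-\operatorname{div}(a_\omega\nabla u)=f\ \text{ in }\Omega,\qquad a_\omega=\alpha\chi_\omega+\beta(1-\chi_\omega), \tag{1.2}$$
with given boundary conditions. Minimizing sequences may form microstructures, which the relaxed problem admits as controls.

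For $N=1$, Casado-Díaz, Castro, Luna-Laynez and Zuazua [5] compared the two formulations on a control mesh of size $r$. For locally Lipschitz costs, the error is $O(r^{1/2})$ without relaxation and $o(r)$ with it. The first exponent can be taken arbitrarily close to one for smooth data and costs of the form (1.1). They also showed that a relaxed control is cheaply converted into a physical one.

For $N\ge2$, Section 8 of [5], which builds on [6], describes three convergent methods. Each cell carries a pure phase in the first, a simple laminate in the second, and an arbitrary composite in the third. Remark 8.5 there observes that convergence alone does not rank them. The choice matters, since the relaxed cost needed by the third method is seldom known.

These methods belong to a hierarchy in which each cell carries a laminate of rank at most $j$. Microstructure can then be produced by raising $j$ or by refining the mesh, and we ask for the rate of exchange between the two. For every $N\ge2$ we construct a smooth $F=F_1=F_2$, independent of $x$, such that the following holds for a cube between two electrodes.

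- The relaxed discretization is exact, even with a single cell.
- On quasi-uniform meshes, the error with rank $j$ has exact order $(j+|\log r|/\log|\log r|)^{-2}$. Thus the unrelaxed method has no algebraic rate, and no fixed rank improves its order.
- The lower estimate holds for all meshes of convex cells, in terms of their number.
- A perimeter penalty of weight $\varepsilon$ raises the infimum by an amount of exact order $(\log|\log\varepsilon|/\log\varepsilon)^2$.

The first three statements extend to homogeneous Dirichlet conditions in any $\Omega$, with a suitable source, costs depending on $x$, and meshes fitted to a fixed subcube.

The closest earlier results concern the Tartar square, a vectorial problem whose minimizing laminates have infinite rank. Winter [15] and Chipot [8] obtained upper bounds of the type $\exp(-c|\log\varepsilon|^{1/2})$, where $\varepsilon$ is a surface energy or mesh parameter. Rüland and Tribuzio [13] proved, for the surface energy model, a lower bound with any exponent greater than $1/2$ in place of $1/2$. Those errors decay faster than every power of $1/|\log\varepsilon|$. Here the error is logarithmic, the two bounds agree up to a constant factor, and the state is a single scalar function.

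Several ingredients have a history. Our microstructures are staircase laminates, used for isotropic conductors by Faraco [9] following an idea of Milton, and in continuous form in [3]. Our cost is built from the separately convex function $p^+q^+$, which goes back to Tartar and Šverák [14]. Lemma 3.1 is a quantitative relative of Müller's theorem on diagonal matrices [11]. Its proof uses monotonicity along the heat flow, as in [12] and [4]. The main new step is Lemma 5.2, which shows that a range of scales whose ratio is a small power of $|\log r|$ does no more than a bounded number of laminations.

Some notation:

- $Q=(0,1)^N$. For $\xi\in\mathbb R^N$ we write $\xi=(\xi_1,\xi')$, and $\nabla'$, $\operatorname{div}'$ act on the last $N-1$ variables.
- For $X=(\xi,\sigma)\in\mathbb R^N\times\mathbb R^N$ we put $p=\xi_1$, $q=\sigma_1$ and $\zeta=(\xi',\sigma')$.
- $\mathbb T=\mathbb R^N/(2\mathbb Z)^N$, and $\langle\cdot\rangle$ is the mean value over $\mathbb T$.
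- $\ell(m)=\log m/\log\log m$ for $m\ge16$. Note that $\frac12\log m\le\ell(m)\log\ell(m)\le\log m$.
- The positive constants $c,C$ depend only on $N,\alpha,\beta,\kappa$ and $\Omega$.

## 2 Discretization and error estimates

### 2.1 The discrete problems

A laminate is described by a triple $(\theta,M,W)$: its proportion of $\alpha$, its conductivity matrix and its cost density. The laminates of rank zero are $(1,\alpha I,F_1)$ and $(0,\beta I,F_2)$.

A laminate of rank at most $j+1$ is made of two laminates $(\theta_\pm,M_\pm,W_\pm)$ of rank at most $j$, possibly equal. They are layered with unit normal $\nu$, in proportions $\lambda_\pm>0$ of sum one. Each $\xi\in\mathbb R^N$ determines unique vectors $\xi_\pm$ with
$$\sum_\pm\lambda_\pm\xi_\pm=\xi,\qquad \xi_+-\xi_-\parallel\nu,\qquad M_+\xi_+-M_-\xi_-\perp\nu, \tag{2.1}$$
and one sets
$$\theta=\sum_\pm\lambda_\pm\theta_\pm,\qquad M\xi=\sum_\pm\lambda_\pm M_\pm\xi_\pm,\qquad W(x,\xi)=\sum_\pm\lambda_\pm W_\pm(x,\xi_\pm).$$
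The matrix $M$ belongs to the set $\mathcal K(\theta)$ of homogenized matrices with proportion $\theta$. We recall from [1] that the pairs $(\theta,M)$ with $M\in\mathcal K(\theta)$ form a compact set, and that each such $M$ is symmetric with
$$\alpha I\le M\le(\alpha\theta+\beta(1-\theta))I. \tag{2.2}$$

Let $\mathcal P$ be a finite partition of $\Omega$, up to a null set, into measurable cells. A control in $\mathcal U_j(\mathcal P)$ assigns to each cell a laminate of rank at most $j$, subject to $\int_\Omega\theta\le\kappa$. Its state solves (1.2) with $M$ in place of $a_\omega$, and its cost is $\mathcal J=\int_\Omega W(x,\nabla u)\,dx$. The error of the method is
$$e_j(\mathcal P)=\inf_{\mathcal U_j(\mathcal P)}\mathcal J-\inf_{\mathcal U}\mathcal J .$$
The cases $j=0$ and $j=1$ are the unrelaxed and partially relaxed methods of [5, Remark 8.4].

For a relaxed control $(\theta,M)$, with $M\in\mathcal K(\theta)$ a.e. and state $u$, the relaxed cost $\hat{\mathcal J}(\theta,M)$ is the infimum of $\liminf\mathcal J(\omega_n)$ over the sequences of sets such that
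$$(\chi_{\omega_n},\nabla u_{\omega_n},a_{\omega_n}\nabla u_{\omega_n})\rightharpoonup(\theta,\nabla u,M\nabla u)\quad\text{in }L^2.$$
See [7] and [5, Section 8] for its integral representation. We write $\hat e(\mathcal P)$ for the error obtained by minimizing $\hat{\mathcal J}$ over cellwise constant relaxed controls with $\int_\Omega\theta\le\kappa$.

### 2.2 The main results

We first take $\Omega=Q$, $f=0$ and the boundary conditions
$$u=x_1\ \text{ on }\{x_1=0\}\cup\{x_1=1\},\qquad\text{zero normal flux on the other faces}. \tag{2.3}$$

**Theorem 2.1** *Let $N\ge2$, $0<\alpha<\beta$ and $\kappa>0$. There exists $\varphi\in C^\infty(\mathbb R)$, with $\varphi''$ bounded, such that the cost*
$$\mathcal J(\omega)=\int_Q\big(\varphi(\partial_1u_\omega)+|\nabla'u_\omega|^2\big)\,dx,$$
*with $f=0$ and conditions (2.3), satisfies $\inf_{\mathcal U}\mathcal J=0$ and has the following properties for every integer $j\ge0$.*

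*a) If $\mathcal P$ consists of at most $m$ convex cells, $m\ge16$, then*
$$e_j(\mathcal P)\ge c\,(j+\ell(m))^{-2}.$$

*b) If the cells of $\mathcal P$ have diameter at most $r\le1/16$, then*
$$e_j(\mathcal P)\le C\,(j+\ell(1/r))^{-2}.$$

*c) $\hat e(\mathcal P)=0$ for every $\mathcal P$.*

The same example gives a scaling law which involves no mesh.

**Theorem 2.2** *For the problem of Theorem 2.1 and $0<\varepsilon\le1/16$,*
$$c\,\ell(1/\varepsilon)^{-2}\le\inf_{\omega\in\mathcal U}\big(\mathcal J(\omega)+\varepsilon\operatorname{Per}(\omega;Q)\big)\le C\,\ell(1/\varepsilon)^{-2}.$$

The next result covers the boundary conditions of [5, Section 8].

**Theorem 2.3** *Let $\Omega\subset\mathbb R^N$ be bounded, open and nonempty, with $N,\alpha,\beta,\kappa$ as above, and impose $u\in H^1_0(\Omega)$. There exist a cube $Q_0\Subset\Omega$, a source $f\in H^{-1}(\Omega)$ and Carathéodory functions $F_1,F_2$, smooth and of at most quadratic growth in $\xi$, such that a), b) and c) hold for all partitions in which $Q_0$ is a union of cells. In a), only the cells in $Q_0$ are counted and required to be convex.*

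### 2.3 Refinement versus lamination

A quasi-uniform mesh of size $r$ has $O(r^{-N})$ convex cells. For such meshes and small $r$, Theorem 2.1 gives
$$e_j(\mathcal P)\asymp\Big(j+\frac{|\log r|}{\log|\log r|}\Big)^{-2},$$
with constants independent of $j$ and $r$. Partial relaxation therefore changes the order only when the rank grows faster than $|\log r|/\log|\log r|$.

For fixed $j$, a small error $\delta$ requires at least $\exp(c\,\delta^{-1/2}|\log\delta|)$ convex cells, however they are placed. In particular, the inexpensive conversion of relaxed controls into physical ones in [5, Proposition 2.10] does not extend to $N\ge2$, even for a constant relaxed control.

## 3 Construction of the cost functional

Dividing the state equation by a constant, we assume $\alpha<1<\beta$. Fix $b$ and $d\in(0,1)$ such that
$$1<b-3d,\qquad b^*:=b+3d<\beta,\qquad\theta_0:=\frac{\beta-b}{\beta-\alpha}<\kappa .$$
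Take $\rho\in C_c^\infty((b-3d,b^*))$ with $0\le\rho\le1$ and $\rho=1$ on $[b-2d,b+2d]$. Let $\Phi^0(p,q)$ be the function
$$\int_{\mathbb R}\rho(t)(t-p)^+(t-q)^+\,dt$$
minus its first order Taylor polynomial at $(1,b)$. It is of class $C^2$, with
$$\Phi^0_{pp}=\rho(p)(p-q)^+,\qquad\Phi^0_{qq}=\rho(q)(q-p)^+,\qquad\Phi^0_{pq}=\int_{\max(p,q)}^\infty\rho . \tag{3.1}$$
It is $C^\infty$ outside $\{p=q\in\operatorname{supp}\rho\}$.

We modify $\Phi^0$ at infinity. Put $R=\beta/\alpha$. Let $\Pi$ be smooth and nondecreasing, with $\Pi(t)=t$ for $|t|\le R+1$ and $\Pi'(t)=0$ for $|t|\ge R+2$. Let $g$ be smooth and convex, with $g''$ bounded, $g=0$ on $[-R,R]$, and $g,g''\ge1$ for $|t|\ge R+1$. For $A_0$ large, the function
$$\Phi(p,q)=\Phi^0(\Pi(p),\Pi(q))+A_0\,(g(p)+g(q))$$
has bounded second derivatives, equals $\Phi^0$ on $[-R,R]^2$, and satisfies
$$\Phi_{pp}\ge\rho(p)(p-\Pi(q))^+,\qquad\Phi_{qq}\ge\rho(q)(q-\Pi(p))^+\quad\text{in }\mathbb R^2. \tag{3.2}$$
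The functions $t\mapsto\Phi(t,\alpha t)$ and $t\mapsto\Phi(t,\beta t)$ are $C^\infty$. Since $\Phi$ and its gradient vanish at $(1,b)$, (3.2) gives
$$\Phi(1,q)\ge c\min(|q-b|^2,1). \tag{3.3}$$
For $X\in\mathbb R^{2N}$, set
$$\Upsilon(X)=\Phi(p,q)+g(p)+g(q)+\Lambda|\zeta|^2 .$$

We call a field $X=(\xi,\sigma)\in L^2(\mathbb T)^{2N}$ *admissible* if $\xi-e_1$ is the gradient of a periodic function and $\operatorname{div}\sigma=0$. Its heat extension $X(t)=e^{t\Delta}X$ is admissible too, so
$$\nabla'p=\partial_1\xi',\qquad\partial_1q=-\operatorname{div}'\sigma' . \tag{3.4}$$
We write $\bar q=\langle q\rangle$ and, along the heat flow,
$$D=\Phi_{pp}(p,q)|\nabla p|^2+\Phi_{qq}(p,q)|\nabla q|^2\ge0 .$$

**Lemma 3.1** *If $\Lambda$ is large enough, every admissible field satisfies*
$$\Phi(1,\bar q)+\frac12\int_0^\infty\langle D\rangle\,dt+\big\langle|\zeta|^2+g(p)+g(q)\big\rangle\le\langle\Upsilon(X)\rangle . \tag{3.5}$$

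**Proof.** For $t>0$ we have
$$-\frac d{dt}\langle\Phi\rangle=\langle D\rangle+2\langle\Phi_{pq}\nabla p\cdot\nabla q\rangle .$$
Let $U=\Phi_p(p,q)$ and $V=\Phi_q(p,q)$, which are $C^1$ functions of $x$. The chain rule, (3.4) and integration by parts give
$$\begin{aligned}
\langle\Phi_{pq}\nabla'p\cdot\nabla'q+\Phi_{pp}|\nabla'p|^2\rangle&=\langle\nabla'U\cdot\partial_1\xi'\rangle=\langle\partial_1U\operatorname{div}'\xi'\rangle,\\
\langle\Phi_{pq}\partial_1p\,\partial_1q+\Phi_{qq}|\partial_1q|^2\rangle&=-\langle\partial_1V\operatorname{div}'\sigma'\rangle=-\langle\nabla'V\cdot\partial_1\sigma'\rangle .
\end{aligned}$$
By (3.4), $|\nabla'p|+|\partial_1q|\le C|\nabla\zeta|$. Hence both
$$\partial_1U=\Phi_{pp}\partial_1p+\Phi_{pq}\partial_1q\quad\text{and}\quad\nabla'V=\Phi_{qq}\nabla'q+\Phi_{pq}\nabla'p$$
are bounded by $C(D^{1/2}+|\nabla\zeta|)$. Young's inequality yields
$$-\frac d{dt}\langle\Phi\rangle\ge\frac12\langle D\rangle-C_1\langle|\nabla\zeta|^2\rangle .$$
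Integrate over $(0,\infty)$, use $\int_0^\infty\langle|\nabla\zeta|^2\rangle dt\le\frac12\langle|\zeta(0)|^2\rangle$, and take $\Lambda\ge1+C_1$. □

We fix such a $\Lambda$, with $\Lambda\ge1+\|\Phi_{pq}\|_\infty$ as well. If $Y=(\dot\xi,\dot\sigma)$ satisfies $\dot\xi\cdot\dot\sigma=0$, then $|\dot p\dot q|\le\frac12|\dot\zeta|^2$. Taylor's formula then gives
$$\begin{aligned}\mathcal B(X,Y)&:=\Upsilon(X+Y)-\Upsilon(X)-\nabla\Upsilon(X)\cdot Y\\&\ \ge|\dot\zeta|^2+\int_0^1(1-t)\big(\Phi_{pp}\dot p^2+\Phi_{qq}\dot q^2\big)\,dt\ge0,\end{aligned} \tag{3.6}$$
where the derivatives of $\Phi$ are evaluated at $(p+t\dot p,q+t\dot q)$.

We can now define the cost. Put
$$I_\beta=[b/\beta,b^*/\beta]\subset(0,1),\qquad I_\alpha=[b,b^*/\alpha]\subset(1,\infty),$$
$$\varphi_a(t)=\Upsilon(te_1,ate_1)-A_1a\,t(t-1),\qquad a\in\{\alpha,\beta\}.$$
For $A_1$ large, $\varphi_\alpha-\varphi_\beta$ is at most $-1$ on $I_\beta$, and at least $1$ on $I_\alpha$ and near $\pm\infty$. Take a smooth function $S$ with $S(t)\ge t^+$, and equality for $|t|\ge1$. Define
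$$F(\xi)=\varphi_\beta(\xi_1)+S\big(\varphi_\alpha(\xi_1)-\varphi_\beta(\xi_1)\big)+\Lambda(1+\beta^2)|\xi'|^2 .$$
Up to a positive factor, which we ignore, $F$ has the form stated in Theorem 2.1. For $a\in\{\alpha,\beta\}$,
$$F(\xi)\ge\Upsilon(\xi,a\xi)-A_1(a|\xi|^2-a\xi_1),\quad\text{with equality if }\xi\in I_ae_1. \tag{3.7}$$

Consider a control in $\mathcal U_j(\mathcal P)$, or any measurable set $\omega$, in which case we put $j=0$. Extend $u-x_1$ to $\mathbb T$ as a function odd in $x_1$ and even in the other variables. Extend each component of $M\nabla u$ with the parities of the same component of $\nabla u$. By (2.3), the resulting field $X=(\nabla u,M\nabla u)$ is admissible, and $\|X\|_{L^2}\le C$ by (2.2).

We also associate with the control a martingale $X^0,\dots,X^j$. Choose $x$ uniformly in $Q$ and put $X^0=X(x)$. Then descend through the laminate at $x$, passing at each step to $(\xi_\pm,M_\pm\xi_\pm)$ with probability $\lambda_\pm$. By (2.1), the increments satisfy $\dot\xi\cdot\dot\sigma=0$, so the expectation of $\xi^k\cdot\sigma^k$ does not depend on $k$. The last term has the form $X^j=(\xi^j,a\xi^j)$ with $a\in\{\alpha,\beta\}$, and $\mathcal J=\mathbb EF(\xi^j)$.

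Testing the state equation with $u-x_1$ gives $\int_QM\nabla u\cdot\nabla u=\bar q$. Therefore
$$\mathbb Ep^j=1,\qquad\mathbb Eq^j=\mathbb E(\xi^j\cdot\sigma^j)=\bar q . \tag{3.8}$$
The last term of (3.7) thus has zero expectation, and
$$\mathcal J\ge\mathbb E\Upsilon(X^j)=\langle\Upsilon(X)\rangle+\sum_{k=1}^j\Delta_k,\qquad\Delta_k=\mathbb E\,\mathcal B(X^{k-1},X^k-X^{k-1}). \tag{3.9}$$
All terms on the right are nonnegative. In particular $\mathcal J\ge0$, with or without the volume constraint, and so $\hat{\mathcal J}\ge0$.

## 4 Proof of the upper estimates

**Lemma 4.1** *For each $n\ge1$ there is a laminate of rank at most $2n+2$ with $M_ne_1=be_1$ and $\theta_n\le\theta_0$ which, used throughout $Q$, has cost at most $Cn^{-2}$.*

**Proof.** Identify $(p,q)$ with $(pe_1,qe_1)$ and put $s_k=b+3dk/n$. Starting from $(1,b)$, we successively write a point as a convex combination of two others:
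$$\begin{aligned}
(1,s_0)&\ \to\ (s_0/\beta,s_0),\ (s_0,s_0);\\
(s_k,s_k)&\ \to\ (s_k,\alpha s_k),\ (s_k,s_{k+1}),&&0\le k<n;\\
(s_k,s_{k+1})&\ \to\ (s_{k+1}/\beta,s_{k+1}),\ (s_{k+1},s_{k+1}),&&0\le k<n;\\
(b^*,b^*)&\ \to\ (b^*/\beta,b^*),\ (b^*/\alpha,b^*).
\end{aligned}$$
Every terminal point is $(t,at)$ with $t\in I_a$, and we assign to it the pure phase $a$. A splitting at constant $q$ satisfies (2.1) with $\nu=e_1$, and a splitting at constant $p$ satisfies it with $\nu=e_2$.

By induction from the terminal points, the laminate at each point $(p,q)$ maps $pe_1$ to $qe_1$. Hence $M_ne_1=be_1$, the state is $u=x_1$, and (2.2) gives $\theta_n\le\theta_0$.

By (3.7), equality holds in (3.9), and $\Upsilon(e_1,be_1)=0$. All the points lie in $[0,R]^2$. By (3.1), $\Phi$ is affine along the splittings at constant $q$. Along each of the other $n$ splittings, it differs from an affine function by a quantity between $0$ and $(3d/n)^3/6$. Thus $\sum_k\Delta_k\le Cn^{-2}$. □

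**Lemma 4.2** *For $n$ large there is a set $\omega_n\in\mathcal U$, a union of cubes of the grid of side $l_n=n^{-20n-20}$, with the following properties. Every measurable $\omega\subset\omega_n$ with $|\omega_n\setminus\omega|\le2Nn^{-4}$ satisfies $\mathcal J(\omega)\le Cn^{-2}$. Moreover,*
$$(\chi_{\omega_n}-\theta_n,\ \nabla u_{\omega_n},\ a_{\omega_n}\nabla u_{\omega_n})\rightharpoonup(0,e_1,be_1). \tag{4.1}$$

**Proof.** Put $J=n^5$. We start from $(\xi,\sigma)=(e_1,be_1)$ on $Q$ and carry out the splittings in turn.

Suppose the field equals a nonterminal point on a cube $K$ of side $l$. Let $z$ be a sawtooth function of period $l/J$ and minimum zero, whose two slopes are the increments of the splitting. If the splitting changes $p$, add $\nabla w$ to $\xi$ on $K$, where
$$w=\min\{z(x_1),\operatorname{dist}(x,\partial K)\}.$$
If it changes $q$, define $w$ with $z(x_2)$ instead and add $(\partial_2w,-\partial_1w,0,\dots,0)$ to $\sigma$.

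Divide $K$ into cubes of side $l/J^2$. Discard those which meet a kink of $z$ or come within $Rl/J$ of $\partial K$. They occupy a proportion at most $C/J$. The field on them is bounded by $C$ and is not modified again. On each remaining cube the field equals one of the two new points, and these occur in the correct proportions up to $C/J$.

After $2n+2$ steps we have a uniformly bounded field with $\xi=\nabla v$ and $v-x_1\in H^1_0(Q)$. The extension of $\sigma-be_1$ by zero is divergence free. The distribution of the field differs from the terminal distribution in Lemma 4.1 by at most $Cn/J=Cn^{-4}$ in total variation. Hence $\int_QF(\nabla v)\le Cn^{-2}$.

Let $\omega_n$ be the union of the retained terminal cubes of phase $\alpha$. It is a union of cubes of side $J^{-4n-4}=l_n$, and $|\omega_n|\le\theta_0+Cn^{-4}\le\kappa$ for large $n$. For $\omega$ as in the statement, $\sigma=a_\omega\nabla v$ outside a set of measure $Cn^{-4}$. Since $\int_Q\sigma\cdot\nabla(u_\omega-v)=0$, testing the state equation with $u_\omega-v$ gives
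$$\alpha\|\nabla(u_\omega-v)\|_{L^2}\le\|\sigma-a_\omega\nabla v\|_{L^2}\le Cn^{-2}. \tag{4.2}$$
As $|\nabla F(\xi)|\le C(1+|\xi|)$, it follows that $\mathcal J(\omega)\le Cn^{-2}$.

The first sawtooth has period $1/J$. The estimate on the distribution therefore holds in each cube of the grid of side $1/J$ at distance greater than $(R+1)/J$ from $\partial Q$. On these cubes the mean of $(\chi_{\omega_n},\xi,\sigma)$ is $(\theta_n,e_1,be_1)+O(n^{-4})$. Together with (4.2), this proves (4.1). □

**Proof of Theorem 2.1 b), c).** Lemma 4.2 and (3.9) give $\inf_{\mathcal U}\mathcal J=0$. Lemma 4.1 gives $e_j\le Cj^{-2}$ for $j\ge4$.

For small $r$, let $n$ be the largest integer with $r\le n^{-4}l_n$, so that $n\ge c\,\ell(1/r)$. The union $\omega$ of the cells contained in $\omega_n$ satisfies $|\omega_n\setminus\omega|\le2Nr/l_n\le2Nn^{-4}$. Hence $e_j\le e_0\le C\ell(1/r)^{-2}$. When both $j$ and $1/r$ are bounded, we use $\omega=\emptyset$. This proves b).

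Along a subsequence, $(\theta_n,M_n)\to(\theta_*,M_*)$, with $M_*\in\mathcal K(\theta_*)$, $\theta_*\le\theta_0$ and $M_*e_1=be_1$. By (4.1), this constant relaxed control has cost zero. This proves c). □

## 5 Proof of the lower estimates

We measure progress along the staircase by the Lipschitz function
$$\Psi(X)=\min\{\max(p,q,b),\,b+d\}.$$
The first two lemmas bound its increase through one lamination and through a range of scales. The third will show that a design of small cost must increase it by a fixed amount.

**Lemma 5.1** *If $Y=(\dot\xi,\dot\sigma)$ and $\dot\xi\cdot\dot\sigma=0$, then $\Psi(X+Y)-\Psi(X)\le4\,\mathcal B(X,Y)^{1/3}$.*

**Proof.** Write $\psi=\Psi(X)$, $\tilde\psi=\Psi(X+Y)$ and $\mathcal B=\mathcal B(X,Y)$. We may assume $\mathcal B\le1$ and $\psi<b+d$, so that $p,q\le\psi$. One of $|\dot p|,|\dot q|$ is at most $|\dot\zeta|\le\mathcal B^{1/2}$. Since (3.2) is symmetric, we may suppose it is $|\dot q|$.

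Assume that $\gamma=\tilde\psi-\psi-|\dot q|$ is positive, as otherwise there is nothing to prove. Then $p+\dot p\ge\tilde\psi$, and $q+t\dot q\le\tilde\psi-\gamma$ for $0\le t\le1$. Thus $p+t\dot p$ crosses the interval $[\tilde\psi-\gamma/2,\tilde\psi]$, and there $\Phi_{pp}\ge\gamma/2$ by (3.2). From (3.6),
$$\mathcal B\ge\int_{\tilde\psi-\gamma/2}^{\tilde\psi}(\tilde\psi-s)\frac\gamma2\,ds=\frac{\gamma^3}{16}.$$
Hence $\tilde\psi-\psi\le\mathcal B^{1/2}+(16\mathcal B)^{1/3}\le4\mathcal B^{1/3}$. □

**Lemma 5.2** *Let $X$ be admissible with $\|X\|_{L^2}\le C$, and put $t_n=n^{-(n-1)/(2N+4)}$. For every $\eta\in(0,1)$ there is $n_0$, independent of $X$, such that for $n\ge n_0$*
$$E:=\langle\Upsilon(X)\rangle\le\eta^3n^{-2}\quad\Longrightarrow\quad\langle\Psi(X(t_n))\rangle\le b+C\eta .$$

**Proof.** Put $L=n^{1/(2N+4)}$ and $s=\eta/n$, with $n$ large. We first work on one time interval $[\tau,T]$, with $\tau=T/L$. We regard the fields as periodic on $\mathbb R^N$ and denote the heat kernel by $G_t$.

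*Step 1. Local errors.* For $x\in\mathbb R^N$ let $B=x+[-L\sqrt T,L\sqrt T]^N$, and define
$$\begin{aligned}
\varepsilon_1(x)&=2\sqrt N\,L\sup_{[\tau,T]\times B}\big(\sqrt T|\nabla\zeta|+T|\nabla^2\zeta|\big),\\
\varepsilon_2(x)&=\sup_{[\tau,T]\times B}\big(g(p)+g(q)\big),\\
\varepsilon_3(x)&=2\int_{\mathbb R^N\setminus B}G_T(x-y)\Big(\beta+\sup_{t>0}|X(t,y)|\Big)dy .
\end{aligned}$$
By (3.4), at each time in $[\tau,T]$, the functions $p$ and $\sqrt T\nabla p$ oscillate by at most $\varepsilon_1$ on each slice $\{y_1=\text{const}\}$ of $B$. The same holds for $q$ and $\sqrt T\nabla q$ on each segment $\{y'=\text{const}\}$ of $B$.

With $Z=\int_{\tau/2}^T\langle|\nabla\zeta|^2\rangle dt$, we have
$$\langle\varepsilon_1\rangle\le CL^{N+2}Z^{1/2},\qquad\langle\varepsilon_2\rangle\le CL^{2N}E,\qquad\langle\varepsilon_3\rangle\le Ce^{-L^2/4}. \tag{5.1}$$
Indeed, the interior estimates for the caloric function $\nabla\zeta$ give
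$$\varepsilon_1(x)^2\le CL^3\,T\,\tau^{-1-N/2}\int_{\tau/2}^T\int_{2B}|\nabla\zeta|^2,$$
where $2B$ is the concentric double of $B$. The mean in $x$ of the right-hand side is $CL^{4+3N/2}Z$, which gives the first bound.

For the second, Jensen's inequality gives $g(p(t))\le G_t*g(p(0))$, and likewise for $q$. The kernel $z\mapsto\sup_{(t,y)\in[\tau,T]\times B}G_t(y-z)$ depends only on $x-z$ and has integral at most $CL^{3N/2}$. We conclude by (3.5). The third bound follows from the Gaussian tail estimate and the $L^2$ maximal theorem.

*Step 2. A pointwise inequality.* Fix $x$ and put
$$\psi=\Psi(X(T,x)),\qquad\delta=s+\varepsilon_1+\varepsilon_2+\varepsilon_3,\qquad d\mu_t=G_{T-t}(x-y)\,dy.$$
We claim that
$$\int\Psi(X(\tau))\,d\mu_\tau-\psi\le C\delta+C\int_\tau^T\!\!\int\Big(\frac D{s^2}+\frac{|\nabla X|^2}s\chi_{\mathbb R^N\setminus B}\Big)d\mu_t\,dt . \tag{5.2}$$
This is clear if $\psi=b+d$ or $\delta\ge d/5$, so we exclude these cases. Then $p(T,x),q(T,x)\le\psi$. Also $\varepsilon_2<1$, so $\Pi(p)=p$ and $\Pi(q)=q$ in $[\tau,T]\times B$.

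Choose $w\in C^2(\mathbb R)$ vanishing to the left of $\psi+3\delta$, such that $w''$ is supported in $[\psi+3\delta,\psi+4\delta]$, has integral one, and satisfies $0\le w''\le2/\delta$. Then
$$\Psi-\psi\le8\delta+w(p)+w(q).$$
Since $w(p(T,x))=0$, the heat equation gives
$$\int w(p(\tau))\,d\mu_\tau=\int_\tau^T\!\!\int w''(p)|\nabla p|^2\,d\mu_t\,dt . \tag{5.3}$$
The part of this integral outside $B$ is covered by the last term of (5.2).

Fix $t\in(\tau,T)$. For large $L$ we have $\mu_t(B)\ge1/2$, and $G_{T-t}(x-y)\le G_T(x-y)$ for $y\notin B$. As $\int q(t)\,d\mu_t=q(T,x)\le\psi$, the $\mu_t$-mean of $q$ over $B$ is at most $\psi+\varepsilon_3$. The normalized restriction of $\mu_t$ to $B$ is a product $\mu^1\otimes\mu'$ of probability measures in $y_1$ and $y'$. By Step 1, on every slice of $B$,
$$\int q(y_1,\cdot)\,d\mu'\le\psi+\varepsilon_3+\varepsilon_1\le\psi+\delta .$$

Let $y\in B$ satisfy $w''(p(y))\ne0$. On the slice through $y$, the function $p$ takes values in $[\psi+2\delta,\psi+5\delta]$, where $\rho=1$. So (3.2) gives
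$$\int\Phi_{pp}(y_1,\cdot)\,d\mu'\ge\int(p-q)(y_1,\cdot)\,d\mu'\ge\delta . \tag{5.4}$$
At every point $(y_1,z')$ of that slice,
$$|\nabla p(y)|^2\le2|\nabla p(y_1,z')|^2+2\delta^2/T.$$
Averaging this inequality with the weight $\Phi_{pp}\,d\mu'$ and using (5.4), we obtain
$$|\nabla p(y)|^2\le\frac2\delta\int D(y_1,\cdot)\,d\mu'+\frac{2\delta^2}T .$$
Consequently
$$\int_Bw''(p)|\nabla p|^2d\mu_t\le\frac4{\delta^2}\int D\,d\mu_t+\frac{4\delta}T .$$
We insert this in (5.3). The same argument applies to $w(q)$, with the roles of $y_1$ and $y'$ exchanged. Since $\delta\ge s$, (5.2) follows.

*Step 3. Summation.* Average (5.2) in $x$ and add the results for $T=L^{1-k}$, $0\le k<n$. The last value of $\tau$ is $t_n$. The intervals $[\tau/2,T]$ overlap at most twice, so by (3.5) the numbers $Z$ have sum at most $E$. From (5.1), (3.5) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\langle\Psi(X(t_n))\rangle-\langle\Psi(X(L))\rangle\le C\Big(&ns+\frac E{s^2}+L^{N+2}\sqrt{nE}\\&+nL^{2N}E+\Big(n+\frac1s\Big)e^{-L^2/4}\Big).\end{aligned}$$
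Each of the first four terms in the bracket is at most $\eta$, and the last tends to zero as $n\to\infty$. Finally, the decay of the heat flow on $\mathbb T$, (3.3) and (3.5) give
$$\langle\Psi(X(L))\rangle\le b+CE^{1/2}+Ce^{-L}.$$
This proves the lemma. □

**Lemma 5.3** *There exist an affine function $P$ with $P(1,b)=0$ and constants $A_2,A_3>0$ such that, on the lines $q=\alpha p$ and $q=\beta p$,*
$$P(p,q)+A_2(b-p)(b-q)+A_3(\Psi-b)\ge1 .$$

**Proof.** The points $(1,b)$, $(b,\alpha b)$ and $(b/\beta,b)$ are not collinear. Let $P$ vanish at the first and equal $2$ at the other two.

On the part of the lines where $\max(p,q)\le b$, the product $(b-p)(b-q)$ is nonnegative, vanishes only at those two points, and grows quadratically. For $A_2$ large, $P+A_2(b-p)(b-q)\ge3/2$ there. By continuity, this function is at least $1$ where $\max(p,q)\le b+c$, for some $c\in(0,d)$. On the rest of the lines it is bounded below, while $\Psi-b\ge c$. It suffices to take $A_3$ large. □

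**Proof of Theorem 2.1 a).** Let $\eta\in(0,1)$ and $n=\lceil A(j+\ell(m))\rceil$, where $A\ge1$ will be chosen in terms of $\eta$. The constants $C$ below depend on neither $\eta$ nor $A$. Suppose that a control in $\mathcal U_j(\mathcal P)$ has $\mathcal J\le\eta^3n^{-2}$.

By (3.3), (3.5) and (3.9), $|\bar q-b|\le C\eta$. Since $p^jq^j\le\xi^j\cdot\sigma^j$, (3.8) gives
$$\mathbb E\big[(b-p^j)(b-q^j)\big]\le(b-1)(b-\bar q).$$
Taking expectations in Lemma 5.3, we find
$$A_3\big(\mathbb E\Psi(X^j)-b\big)\ge1-C\eta . \tag{5.5}$$
On the other hand, Lemma 5.1, Hölder's inequality and (3.9) yield
$$\mathbb E\Psi(X^j)-\langle\Psi(X)\rangle\le4\sum_{k=1}^j\Delta_k^{1/3}\le4j^{2/3}\mathcal J^{1/3}\le4\eta . \tag{5.6}$$

We now use the mesh. A convex subset of $Q$ has surface area at most $2N$. For $0<\delta\le1$, the points within $2\delta$ of the boundary of their cell therefore have total measure at most $Cm\delta$. Inside each cell, $u$ solves a homogeneous elliptic equation with constant coefficients. So $|\nabla X|\le C\delta^{-1-N/2}$ at distance greater than $\delta$ from the cell boundaries. These two facts and the $L^2$ bound on $X$ imply
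$$\langle|X(\cdot+y)-X|\rangle\le C(m\delta)^{1/2}+C|y|\,\delta^{-1-N/2}$$
for $|y|\le\delta$, and the inequality is trivial for larger $y$. Take $\delta=\eta^2/m$ and integrate against $G_{t_n}$:
$$\langle|X(t_n)-X|\rangle\le C\eta+C\,t_n^{1/2}(m/\eta^2)^{1+N/2}.$$
As $n\log n\ge\frac A2\log m$, we can choose $A=A(\eta)$, independent of $j$ and $m$, so that $n\ge n_0$ and
$$\langle|X(t_n)-X|\rangle\le C\eta . \tag{5.7}$$

Lemma 5.2, (5.6) and (5.7) give $\mathbb E\Psi(X^j)\le b+C\eta$. This contradicts (5.5) if $\eta$ is a small enough constant. For that $\eta$, every control has $\mathcal J>\eta^3n^{-2}\ge c(j+\ell(m))^{-2}$. □

**Proof of Theorem 2.2.** We have $\operatorname{Per}(\omega_n;Q)\le2N/l_n$. For small $\varepsilon$, the upper estimate follows from Lemma 4.2, taking the largest $n$ with $\varepsilon\le n^{-4}l_n$. For the remaining $\varepsilon$ we take $\omega=\emptyset$.

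For the lower estimate, since $\mathcal J\ge0$, we may assume $\operatorname{Per}(\omega;Q)\le m:=1/\varepsilon$. The mesh entered the preceding proof only through (5.7), so it suffices to recover that inequality. Meyers' interior estimate [10], applied to the reflected equation, gives $\|\xi\|_{L^{p_0}(\mathbb T)}\le C$ for some $p_0>2$ depending only on $N,\alpha,\beta$. Subtracting the equation from its translate and using Hölder's inequality, we get
$$\|X(\cdot+y)-X\|_{L^2}\le C\|(a_\omega(\cdot+y)-a_\omega)\xi\|_{L^2}\le C(m|y|)^{1/2-1/p_0}.$$
Hence (5.7) holds for $A$ large, and $\mathcal J(\omega)\ge c\,\ell(m)^{-2}$. □

## 6 Proof of the result for Dirichlet conditions

**Proof of Theorem 2.3.** After a translation and a rescaling of the variables and coefficients, we may assume that $\alpha<1<\beta$ and $Q^*=(-\frac12,\frac32)^N\Subset\Omega$. We take $Q_0=Q$, and $\Upsilon$ as in Section 3.

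Choose $u^*\in C_c^\infty(\Omega)$ with $u^*=x_1$ in $Q^*$. Put $\sigma^*=be_1$ in $Q$ and $\sigma^*=\beta\nabla u^*$ in $\Omega\setminus Q$, and let $f=-\operatorname{div}\sigma^*$. With $a_1=\alpha$ and $a_2=\beta$, define
$$F_i(x,\xi)=\begin{cases}\Upsilon(\xi,a_i\xi),&x\in Q,\\ A_4\big(|\xi-\nabla u^*(x)|^2+|a_i\xi-\sigma^*(x)|^2\big),&x\in\Omega\setminus Q.\end{cases}$$

Given a control, let $Y=(\nabla u-\nabla u^*,M\nabla u-\sigma^*)$. Its second component is divergence free. By Jensen's inequality, the cost outside $Q$ is at least $A_4\|Y\|^2_{L^2(\Omega\setminus Q)}$.

We cut $Y$ off in the connected Lipschitz shell $\Sigma=Q^*\setminus\overline Q$. Take $\vartheta\in C_c^\infty(Q^*)$ equal to one on $Q$, and let $c_0$ be the mean of $u-u^*$ on $\Sigma$. The function $\nabla\vartheta\cdot(M\nabla u-\sigma^*)$ has zero mean on $\Sigma$. By Bogovskiĭ's theorem [2], it is the divergence of some $z\in H^1_0(\Sigma)^N$ with $\|z\|_{H^1}\le C\|Y\|_{L^2(\Sigma)}$. Extend $z$ by zero and set
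$$\tilde Y=\big(\nabla[\vartheta(u-u^*-c_0)],\ \vartheta(M\nabla u-\sigma^*)-z\big).$$
By Poincaré's inequality, $\|\tilde Y\|_{L^2(\Sigma)}\le C\|Y\|_{L^2(\Sigma)}$.

The periodic extension from $Q^*$ of $X=(e_1,be_1)+\tilde Y$ is admissible and bounded in $L^2$. It has mean $(e_1,be_1)$ and equals $(\nabla u,M\nabla u)$ in $Q$. Also $|\Upsilon(X)|\le C|\tilde Y|^2$, since $\Upsilon$ and its gradient vanish at $(e_1,be_1)$. Define the martingale on $Q$ as before. For $A_4$ large,
$$\mathcal J\ge2^N\langle\Upsilon(X)\rangle+\sum_{k=1}^j\Delta_k+\|\tilde Y\|^2_{L^2(\Sigma)}.$$
This replaces (3.9) and shows that $\mathcal J\ge0$.

If $\mathcal J\le\eta^3n^{-2}$, then $\|\tilde Y\|_{L^2(\Sigma)}\le\eta$, and the proof of a) applies with three changes.

- We have $\langle\xi\cdot\sigma\rangle=b$, because $X$ is admissible. Removing the contribution of $\Sigma$, we see that the three expectations in (3.8) equal $1,b,b$ up to $O(\eta)$. This gives (5.5).
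- In (5.6), $\langle\Psi(X)\rangle$ is replaced by $\int_Q\Psi(X)$. Since $\Psi\ge b$, this is at most $b+2^N\langle\Psi(X)-b\rangle$.
- The translation estimate is applied to the field equal to $X$ on $Q$, where $f=0$, and to $(e_1,be_1)$ on $\Sigma$. This field is within $\eta$ of $X$ in $L^2$, so (5.7) holds.

For the upper estimates, use the controls of Section 4 in $Q$ and the phase $\beta$ outside. The laminates of Lemma 4.1 then have state $u^*$ and the same cost as before. In Lemma 4.2, extend $v$ and $\sigma$ by $u^*$ and $\sigma^*$. Then $v\in H^1_0(\Omega)$ and $-\operatorname{div}\sigma=f$, so (4.2) holds in $\Omega$. The identity $\inf_{\mathcal U}\mathcal J=0$ and statements b), c) follow as in Section 4. The relaxed minimizer is $(\theta_*,M_*)$ in $Q$ and $(0,\beta I)$ outside. □

## 7 Some remarks about the scope of the results

**Remark 7.1** The lower estimates concern the true cost of every discrete design. They therefore apply to the output of any optimization or rounding algorithm, whatever approximation of the state equation it uses.

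**Remark 7.2** Apart from its regularity, the only property of $F$ used in the proofs is (3.7). One may thus add to $\varphi$ any smooth nonnegative function with bounded second derivative which vanishes on $I_\alpha\cup I_\beta$. In particular, the cost in Theorem 2.1 can be taken coercive.

**Remark 7.3** The rates are exact for the costs constructed here. They rule out any algebraic error estimate valid for all smooth costs when $N\ge2$, for the unrelaxed method and for every partial relaxation by laminates of fixed rank. We do not claim that they are typical, or that no smooth cost converges more slowly.
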